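# The Shortest Record That Locates an Unknown Anomaly in Hierarchical Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider locating one anomalous process among $M$ independent processes whose measurements are aggregated by symmetric rules along a binary tree. The normal distributions are known and continuous. The anomalous ones are unknown, and lie at Kolmogorov-Smirnov (KS) distance at least $\Delta$ from them on every level. The search may reuse a record of $N$ i.i.d. time slots, of which it reads at most $Q$ entries. For fixed $\Delta$ and error probability, and any $Q$ with $Q/\ln M\to\infty$, we prove that the shortest record that suffices in the worst case has length**

$$(1+o(1))\,\frac{\ln\left(\frac{\ln M}{\ln Q}+\ln\ln M\right)}{\ln\frac{1}{1-\Delta}}.$$

**This is of order $\ln\ln M$ for polylogarithmic $Q$, and of order $\ln\ln\ln M$ when the whole record is read. It is attained by a KS statistic maximized over subsets of time slots. For small $\Delta$, a strategy that sees only the empirical distribution at each node needs a record that is longer by a factor of order $1/\Delta$.**

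***Index Terms*—Anomaly detection, hierarchical search, sample reuse, minimax lower bounds.**

## I. Introduction

HIERARCHICAL aggregation lets a monitor locate one faulty flow among many by following its trace down a tree. Gafni, Cohen and Zhao [1] showed that this requires no model of the fault. If the anomaly changes the distribution on every level by at least $\Delta$ in KS distance, their TASKS algorithm finds it among $M$ processes with $O(\log M)$ samples, which is order optimal. They note that an aggregate is a function of what lies below it, and they avoid the resulting dependence by drawing new samples for every test. The search therefore lasts for order $\log M$ time slots. When the nodes log their measurements concurrently, the same slots can serve every level. We ask how far this reuse can shorten the observation time.

A union bound over the levels shows that $O(\Delta^{-2}\ln\ln M)$ slots suffice. We find the exact first-order answer for symmetric aggregation, as a function of the number $Q$ of entries read. For polylogarithmic $Q$, the order $\ln\ln M$ cannot be improved, but the optimal constant is about $1/\Delta$. Reading more of the record reduces the length to order $\ln\ln\ln M$, and no further. Our algorithm, Lookahead Over Time Subsets (LOTS), attains the whole tradeoff. Its gain in $\Delta$ comes from testing whether several levels deviate in the same slots. We prove that no statistic computed separately from each node's empirical distribution, including the one in [1], can match this gain.

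Random walks on the observation tree have been analyzed for known distributions [2], unknown means [3], and composite parametric hypotheses [4]. These works use fresh samples. The closest results on fixed data concern a path planted in a tree of independent Gaussian variables. There, a signal strength that does not grow with the depth suffices for detection [5] and for recovery [6]. Search with permanent, independently placed faults is studied in [7], and search with correlation between the errors of successive queries in [8]. In our problem the dependence runs along the planted path and is unknown. This is what forces the record to grow with $M$.

The algorithm borrows three ideas. Maximizing a nonparametric statistic over subsets of the data is the principle of subset scanning [9]. Staged search with lookahead goes back to [10]. The backtracking walk that we use to save probes is that of [11], with the KS tests of [1].

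## II. System Model and Problem Formulation

There are $M=2^L$ processes at the leaves (level $0$) of a binary tree with its root on level $L$. We identify a node with the set of processes below it. One process, the target, is anomalous. A node is anomalous if it contains the target, and normal otherwise.

In slot $t$, process $i$ has a state $X_i(t)$ in an arbitrary measurable space. Node $v$ on level $l$ logs the real number

$$Y_v(t)=\phi_l\big((X_i(t))_{i\in v},\,U_v(t)\big),\tag{1}$$

where $\phi_l$ is invariant under permutations of its $2^l$ state arguments, and the noise $U_v(t)$ is uniform on $[0,1]$. All states and noises are independent. The normal states share one law, the target's state has another, and neither law depends on $t$. Noisy sums, minima and maxima of any feature of the states are examples of (1).

Let $F_l$ and $G_l$ be the cumulative distribution functions (CDFs) of a reading at a normal and at an anomalous node on level $l$. We assume that $F_l$ is continuous and, as in [1], that

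$$\sup_x|G_l(x)-F_l(x)|\ge\Delta\quad\text{for all } l.\tag{2}$$

For given $\{F_l\}$, a model that satisfies (1) and (2) is called *admissible*. A strategy knows $M$, $\Delta$ and $\{F_l\}$. It does not know the state laws or the rules $\phi_l$.

The *record* consists of the entries $Y_v(t)$ for all $v$ and all $t\in[N]=\{1,\dots,N\}$. A *probe* returns one entry. A strategy makes at most $Q\le\infty$ probes, adaptively and possibly at random, and then declares a leaf $\delta$. Let $\mathbb P_m$ denote probability when the target is $m$. We define $N^*(M,Q,\varepsilon)$ as the least $N$ for which some strategy satisfies $\mathbb P_m(\delta\ne m)\le\varepsilon$ for every $m$ and every admissible model.

A strategy is *node-wise* if each of its probes instead returns the empirical CDF of all $N$ readings at a node, that is, the readings without their time stamps. This determines the node's KS statistic. We write $N^*_{\rm node}$ for the corresponding least record length.

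We take every $F_l$ to be uniform on $[0,1]$, without loss of generality. For the upper bounds, apply $F_l$ to the readings. For the lower bounds, compose $\phi_l$ with the quantile function of $F_l$. Both operations preserve (1) and (2).

## III. The Lookahead Over Time Subsets (LOTS) Algorithm

Fix a threshold $0<\gamma<\Delta$, and set

$$d=\gamma\ln\frac\gamma\Delta+(1-\gamma)\ln\frac{1-\gamma}{1-\Delta},\qquad b=\left\lceil\frac{64(d+\ln4)}{\gamma^2}\right\rceil.\tag{3}$$

Note that $d\to\ln\frac1{1-\Delta}$ as $\gamma\to0$.

*The inference phase:* For a node $v$ and a set of slots $S\subseteq[N]$, define

$$D_v(S)=\frac1N\sup_{0\le x\le1}\Big|\sum_{t\in S}\big(\mathbb 1\{Y_v(t)\le x\}-x\big)\Big|.$$

Thus $D_v([N])$ is the usual KS statistic. The score of a downward path $\mathcal P$ of $w$ nodes is

$$T(\mathcal P)=\max_{S\subseteq[N]}\ \frac1w\sum_{v\in\mathcal P}D_v(S).\tag{4}$$

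All nodes of the path must use the same set $S$. A node *passes with window $w$* if some downward path of $w$ nodes that starts at it has a score of at least $\gamma$.

*The search phase:* A schedule consists of levels $\min\{b,L\}=a_0<a_1<\dots<a_J=L$ and windows $w_j$ that satisfy

$$b\le w_j\le a_j,\qquad a_{j+1}-a_j\le w_j+N.\tag{5}$$

The search starts at the root and runs stages $j=J-1,\dots,0$. In stage $j$, the candidates are the level-$a_j$ descendants of the current node. The search moves to a candidate that passes with window $w_j$, or to an arbitrary candidate if none passes. From level $a_0$ it descends one level at a time, always to the child with the larger $D_v([N])$, and declares the leaf that it reaches.

We use two schedules. The *doubling schedule* with cap $B\ge b$ has

$$w_j=\min\{a_j,B\},\qquad a_{j+1}=\min\{a_j+w_j,L\},$$

and tests all candidates. The *fixed-step schedule* has

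$$w_j=b,\qquad a_{j+1}=\min\{a_j+R,L\},\qquad R=\lfloor\Delta^2N/12\rfloor.$$

It first guesses one candidate, and tests the others only if the guess does not pass.

*The guess:* A quick test of a node draws $n=\lceil48/\Delta^2\rceil$ of its readings with replacement. It flags the node if their KS statistic is at least $\Delta/2$. Take the subtree between the current node and the candidates, attach an infinite chain below each candidate, and walk for $4R$ steps from the top as follows.

- Above the candidates, quick-test both children and move to a flagged child. If neither is flagged, move up, or stay if at the top.
- At a candidate or in its chain, quick-test that candidate. Move down if it is flagged, and up otherwise.

The guess is the candidate in whose chain the walk ends, or an arbitrary candidate if there is none.

## IV. Performance Analysis

Define

$$\Lambda=\frac{\ln M}{\ln Q}+\ln\ln M,$$

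where the first term is zero if $Q=\infty$.

*Theorem 1:* Fix $\Delta,\eta\in(0,1)$, and let $Q=Q(M)$ satisfy $Q/\ln M\to\infty$. Put $\bar N=\ln\Lambda/\ln\frac1{1-\Delta}$. The following hold as $M\to\infty$.

(a) With $N=\lceil(1+\eta)\bar N\rceil$ and suitable parameters, LOTS limited to $Q$ probes has an error probability that tends to $0$, uniformly over admissible models and targets.

(b) If $N\le(1-\eta)\bar N$, there are admissible models in which every strategy with $Q$ probes has an error probability that tends to $1$. This holds for a uniformly random target, even if the strategy knows the model.

Consequently, for every fixed $\varepsilon\in(0,1)$,

$$N^*(M,Q,\varepsilon)=(1+o(1))\,\frac{\ln\Lambda}{\ln\frac1{1-\Delta}}.\tag{6}$$

The numerator in (6) is asymptotic to $\ln\ln M$ for polylogarithmic $Q$, and to $(1-\theta)\ln\ln M$ for $Q=\exp((\ln M)^\theta)$ with $0<\theta<1$. It is asymptotic to $\ln\ln\ln M$ for all $Q\ge M^{1/\ln\ln M}$. The condition on $Q$ is nearly necessary, since order $\ln M$ probes are required for any record length (see Step 3 of Sec. V).

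The next theorem measures the cost of discarding the time stamps.

*Theorem 2:* Fix $0<\Delta<\sqrt3/4$ and $\varepsilon\in(0,1)$, and let $Q/\ln M\to\infty$. Then

$$\frac{2-o(1)}{-\ln(1-16\Delta^2/3)}\ \le\ \frac{N^*_{\rm node}(M,Q,\varepsilon)}{\ln\Lambda}\ \le\ \frac{1+o(1)}{2\Delta^2}.$$

As $\Delta\to0$, the lower constant is asymptotic to $3/(8\Delta^2)$, whereas the constant in (6) is asymptotic to $1/\Delta$. The last theorem gives the joint dependence on the size of the search space and the accuracy.

*Theorem 3:* For all $M\ge16$ and $0<\varepsilon\le\Delta\le1/8$, the length $N^*(M,\infty,\varepsilon)$ lies between two absolute constant multiples of

$$\frac{\ln(1/\varepsilon)}{\Delta^2}+\frac{\ln\ln\ln M}{\Delta}.$$

We prove the upper bounds here and the lower bounds in Sec. V. We use two standard inequalities. First, the empirical CDF of $n$ i.i.d. samples is at KS distance at least $x$ from the true CDF with probability at most $2e^{-2nx^2}$ (the DKW inequality [12]). Second, let $N$ i.i.d. variables have mean at least $\Delta$. Their average is at most $\gamma$ with probability at most $e^{-Nd}$ if they lie in $[0,1]$, and at most $e^{-2N(\Delta-\gamma)^2}$ if they lie in any interval of length one (Hoeffding's inequalities [13]).

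*Proof of the upper bounds:* We bound the scores of anomalous and normal paths, then the error probability, and then the number of probes.

*Step 1: The score of an anomalous path:*

*Lemma 1:* If every node of $\mathcal P$ is anomalous, then $\mathbb P(T(\mathcal P)<\gamma)\le e^{-Nd}$.

*Proof:* By (2), each $v\in\mathcal P$ has a set $A_v\subseteq[0,1]$ with $\mathbb P(Y_v(t)\in A_v)-|A_v|\ge\Delta$, where $|A_v|$ denotes length. The set can be taken to be $[0,x]$, $[0,x)$, or the complement of one of these. Put

$$W_t=\frac1w\sum_{v\in\mathcal P}\big(\mathbb 1\{Y_v(t)\in A_v\}-|A_v|\big).$$

The $W_t$ are i.i.d., are at most $1$, and have mean at least $\Delta$. Choosing $S=\{t:W_t>0\}$ in (4) gives $T(\mathcal P)\ge\frac1N\sum_t\max\{W_t,0\}$. The summands lie in $[0,1]$ and have mean at least $\Delta$, so Hoeffding's inequality applies. ∎

*Step 2: The score of a normal path:* Maximizing over $2^N$ sets also raises the scores of normal paths. We offset this by showing that, within one slot, the dependent readings on a normal path concentrate at the same order as independent ones.

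*Lemma 2:* Let $v_w\supset\dots\supset v_1$ be a downward path of normal nodes, and let $A_1,\dots,A_w\subseteq[0,1]$ be measurable. For one slot, put $\xi_k=\mathbb 1\{Y_{v_k}\in A_k\}-|A_k|$. Then, for $0<\lambda\le1/8$,

$$\mathbb E\exp\Big(\lambda\sum_{k=1}^w\xi_k\Big)\le e^{2\lambda^2w}.$$

*Proof:* For every node $v$ in the subtree of $v_w$ that lies on the level of $v_k$, define

$$H_v=1+\lambda\big(\mathbb 1\{Y_v\in A_k\}-|A_k|\big),\qquad Z_v=H_v\bar Z_v.$$

Here $\bar Z_v=1$ if $k=1$, and otherwise $\bar Z_v$ is the average of $Z$ over the two children of $v$. Thus $Z_{v_w}$ is the average of $\prod H_v$ over all downward paths of $w$ nodes from $v_w$. By the symmetry in (1), these products have the same law. Hence $\mathbb EZ_{v_w}=\mathbb E\prod_k(1+\lambda\xi_k)$.

Let $\mu_k$ and $s_k$ be the mean and standard deviation of $Z_v$ on the level of $v_k$, with $\mu_0=1$ and $s_0=0$. The two children have independent subtrees, so $\bar Z_v$ has mean $\mu_{k-1}$ and standard deviation $s_{k-1}/\sqrt2$. The factor $H_v$ lies in $(0,9/8]$, has mean $1$, and has standard deviation at most $\lambda/2$. The Cauchy-Schwarz inequality gives

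$$\mu_k\le\mu_{k-1}+\frac{\lambda}{2\sqrt2}\,s_{k-1}.$$

Since $Z_v-\mu_{k-1}=(H_v-1)\mu_{k-1}+H_v(\bar Z_v-\mu_{k-1})$ and $9/(8\sqrt2)<4/5$, the triangle inequality in $L^2$ gives

$$s_k\le\frac\lambda2\,\mu_{k-1}+\frac45\,s_{k-1}.$$

By induction, $\mu_k\le(1+\lambda^2)^k$ and $s_k\le\frac52\lambda(1+\lambda^2)^k$. Therefore $\mathbb E\prod_k(1+\lambda\xi_k)\le e^{\lambda^2w}$. The lemma follows from $e^x\le(1+x)e^{x^2}$ for $|x|\le1/2$. ∎

*Lemma 3:* If $\mathcal P$ is a downward path of $w$ normal nodes, then

$$\mathbb P(T(\mathcal P)\ge\gamma)\le2^N(8/\gamma)^we^{-\gamma^2Nw/32}.$$

*Proof:* Put $r=\lceil2/\gamma\rceil$. Let $\mathcal A$ consist of the intervals $[0,i/r]$ and $(i/r,1]$ for $0\le i\le r$, so that $\mathcal A$ has at most $8/\gamma$ members. Rounding $x$ up or down to the grid shows that

$$D_v(S)\le\frac\gamma2+\frac1N\max_{A\in\mathcal A}\sum_{t\in S}\big(\mathbb 1\{Y_v(t)\in A\}-|A|\big).$$

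Hence $T(\mathcal P)\ge\gamma$ implies $\sum_{t\in S}\sum_k\xi_k(t)\ge\gamma Nw/2$ for some $S$ and some $A_1,\dots,A_w\in\mathcal A$. Fix one such choice. The slots are independent, so Lemma 2 and Markov's inequality with $\lambda=\gamma/8$ bound its probability by

$$e^{-\lambda\gamma Nw/2+2\lambda^2Nw}=e^{-\gamma^2Nw/32}.$$

A union bound completes the proof. ∎

*Step 3: The error probability:* Assume that

$$N\ge64\gamma^{-2}\ln(32/\gamma).\tag{7}$$

Consider stage $j$ started from the anomalous node on level $a_{j+1}$, and write $w=w_j$. The anomalous candidate fails to pass with probability at most $e^{-Nd}$, by Lemma 1. By (5), at most $2^{N+2w}$ paths of $w$ nodes start at normal candidates, and they contain only normal nodes. By Lemma 3, (7) and (3), some normal candidate passes with probability at most

$$4^N(32/\gamma)^we^{-\gamma^2Nw/32}\le4^Ne^{-\gamma^2Nb/64}\le e^{-Nd}.$$

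On each level below $a_0$, the descent is correct if the empirical CDFs of the anomalous node and its sibling are at distance less than $\Delta/2$ from their true CDFs.

Let $\mathcal E$ be the event that this last condition holds on all those levels, and that exactly the anomalous candidate passes in every stage started from the anomalous node. On $\mathcal E$, LOTS finds the target. The bounds above and the DKW inequality give

$$\mathbb P(\mathcal E^c)\le2Je^{-Nd}+4be^{-N\Delta^2/2}.\tag{8}$$

For Theorem 1(a), choose $\gamma$ so small that $(1+\eta)d>\ln\frac1{1-\Delta}$. Since $N\to\infty$, condition (7) eventually holds. The bound (8) then tends to $0$ whenever $J\le\Lambda^{1+o(1)}$.

*Step 4: The number of probes:* Note that $N=O(\ln L)$. There are two cases.

Suppose that $Q\ge L^3$. Use the doubling schedule with $B=\lfloor\min\{L,\frac14\log_2Q\}\rfloor$. Then

$$J\le\log_2B+L/B+1=O(\Lambda).\tag{9}$$

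Each stage reads fewer than $4^B\le\sqrt Q$ nodes. The search thus makes at most $N(L\sqrt Q+2b)$ probes, which is at most $Q$ for large $M$.

Suppose that $Q<L^3$. Then $\ln\Lambda\sim\ln L$, so $J\le L=\Lambda^{1+o(1)}$. Use the fixed-step schedule, and consider a stage started from the anomalous node. Call the record *good* if every node down to the candidates has an empirical CDF within $\Delta/4$ of its true CDF. There are fewer than $2^{R+1}$ such nodes, and $e^{-N\Delta^2/8}\le4^{-R}$. The record is therefore good except with probability $4\cdot2^{-R}$.

Given a good record and the past, a quick test errs with probability at most $2e^{-n\Delta^2/8}<1/200$. A step of the walk thus contains a wrong test with conditional probability at most $1/100$. Every other step moves one edge toward the far end of the anomalous candidate's chain. If at most $R$ of the $4R$ steps contain a wrong test, the net progress is at least $2R$, and the guess is correct. More than $R$ such steps occur with probability at most $\binom{4R}{R}100^{-R}\le2^{-R}$. Altogether, the guess is wrong with probability at most $5\cdot2^{-R}$.

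Making the guess costs at most $8Rn$ probes, and testing it costs at most $2^bN$. Testing all candidates costs at most $2^{R+b}N$, and on $\mathcal E$ this is needed only after a wrong guess. Since $J\le L/R+1$ and $N=O(R)$,

$$\mathbb E\big[\text{probes}\cdot\mathbb 1_{\mathcal E}\big]\le J\big(8Rn+6\cdot2^bN\big)+2bN=O(L).$$

By Markov's inequality, stopping the search after $Q$ probes adds $O(L/Q)=o(1)$ to the error probability. This proves Theorem 1(a).

*Step 5: The upper bounds in Theorems 2 and 3:* For Theorem 2, allow only $S=[N]$ in (4). The score is then node-wise. It is no larger than before, so Lemma 3 still holds. On an anomalous path it is at least $\frac1N\sum_tW_t$, and $W_t$ lies in an interval of length one. Hence Lemma 1 and (8) hold with $2(\Delta-\gamma)^2\le d$ in place of $d$. If $Q\ge L^3$, use the doubling schedule of Step 4. Otherwise use it with $B=b$, which reads $O(L)$ nodes. Taking $\gamma$ small gives the bound.

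For Theorem 3, take $\gamma=\Delta/2$ and the doubling schedule with $B=\max\{b,L\}$. Then $\Delta/8\le d\le1$, $b=O(\Delta^{-2})$ and $J\le\log_2L+2$. Since $\varepsilon\le\Delta$, an absolute multiple of the stated length satisfies (7) and makes (8) at most $\varepsilon$. □

## V. Lower Bounds

The hard models hide the anomaly, for the entire record, on a block of consecutive levels. The search must then cross that block with little or no guidance.

Choose disjoint blocks of consecutive levels, and treat each remaining level as a separate block. A state has one coordinate for each level, and normal states are zero. In each slot, the target's coordinates are equal within a block and i.i.d. across blocks. We call them the *switches*. A node on level $l$ sums the $l$th coordinates of its processes to obtain $s$, and uses its noise to draw a reading from a density $\psi_s$, where $\psi_0\equiv1$. This has the form (1). Given the switches and the target, the readings at different nodes are independent.

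Throughout, the target is uniform and independent of the switches, and we reveal all switches to the strategy.

*Step 1: The cost of crossing a block:*

*Lemma 4:* Let a probe of node $v$ return a variable $V_v$. Given the target, suppose that these variables are independent, that $V_v$ has law $\nu$ at normal nodes, and that it has density $h_l\le K^N$ with respect to $\nu$ at the anomalous node on level $l$. Suppose also that $h_l\le\beta$ for $a\le l<a+w$, where $a+w\le L$. Then every strategy with $Q$ probes succeeds with probability at most

$$(\beta/2)^w\min\{Q+1,\ K^{aN}\}.$$

*Proof:* Condition on the anomalous node $z$ on level $a+w$, and let $m$ range over its leaves. Obtain $\mathbb P'_m$ from $\mathbb P_m$ by giving the law $\nu$ to the anomalous nodes on levels $a,\dots,a+w-1$. Obtain $\mathbb P_0$ by giving that law to all nodes strictly below $z$. Then $\mathbb P_0$ does not depend on $m$, and

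$$\mathbb P_m\le\beta^w\,\mathbb P'_m,\qquad\mathbb P'_m\le K^{aN}\,\mathbb P_0.$$

Since $\sum_m\mathbb P_0(\delta=m)\le1$, the average success probability is at most $2^{-w}\beta^wK^{aN}$.

For each of the $2^w$ nodes $u$ on level $a$ below $z$, let $E_u$ be the event that the strategy probes or declares a node in the subtree of $u$. If $m\in u$, then $\mathbb P'_m$ and $\mathbb P_0$ differ only within that subtree. The two runs can be coupled to agree until $E_u$ occurs, so

$$\mathbb P'_m(\delta=m)\le\mathbb P'_m(E_u)=\mathbb P_0(E_u).$$

At most $Q+1$ of the events $E_u$ occur. Averaging over $m$ gives the bound $2^{-w}\beta^w(Q+1)$. ∎

*Step 2: Placing the blocks:* Fix constants $K>1$, $1\le\beta<2$ and $\alpha>0$. Suppose that, given the switches, Lemma 4 applies with this $K$. Call a block *hidden* if $h_l\le\beta$ on all its levels. Suppose that the blocks are hidden independently, each with probability at least $e^{-\alpha N}/(N+1)$. We claim that for fixed $\eta\in(0,1)$ the blocks can be placed so that

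$$N\le(1-\eta)\frac{\ln\Lambda}{\alpha}\quad\Longrightarrow\quad\mathbb P(\text{success})\to0,\tag{10}$$

uniformly in such $N$.

If $\ln M/\ln Q\ge\ln\ln M$, use $\lfloor L/w\rfloor$ blocks within levels $0,\dots,L-1$, each of length

$$w=\left\lceil\frac{2\ln(Q+1)}{\ln(2/\beta)}\right\rceil.$$

Their number is of order $\Lambda$. If one of them is hidden, Lemma 4 bounds the success probability by $1/(Q+1)$.

Otherwise $\Lambda<2\ln\ln M$. Use the blocks $[\kappa^j,\kappa^{j+1})$ for $1\le j\le\lfloor\log_\kappa L\rfloor-1$, where

$$\kappa=1+\left\lceil\frac{1+\alpha^{-1}\ln\Lambda\,\ln K}{\ln(2/\beta)}\right\rceil.$$

Since $\kappa$ is of order $\ln\Lambda$, their number is $\Lambda^{1-o(1)}$. If the block that starts at level $a$ is hidden, Lemma 4 bounds the success probability by

$$(\beta/2)^{(\kappa-1)a}K^{aN}\le e^{-a}\le e^{-\kappa}.$$

In both cases there are $\Lambda^{1-o(1)}$ blocks, each hidden independently with probability at least $\Lambda^{-1+\eta-o(1)}$. The probability that none is hidden tends to $0$, which proves (10).

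*Step 3: Proof of Theorem 1(b):* Fix $0<q<1-\Delta$. Let each switch equal $1$ with probability $p=\Delta/(1-q)$, and $0$ otherwise. Let $\psi_1$ be uniform on $[0,q]$. Then $G_l(q)-q=p(1-q)=\Delta$ on every level, so the model is admissible.

Let $V_v$ be the entire record of $v$, which only helps the strategy. Lemma 4 applies with $K=1/q$. A block whose switch is $0$ in all $N$ slots has $h_l\equiv1$, and this happens with probability $(1-p)^N$. Thus (10) holds with $\beta=1$ and $\alpha=\ln\frac1{1-p}$. Taking $q$ small proves Theorem 1(b). □

In this model, reading one entry multiplies the likelihood ratio against the all-normal law by at most $1/q$. The success probability is therefore at most $q^{-Q}/M$ for every $N$, so order $\ln M$ probes are always needed.

*Step 4: The lower bound in Theorem 2:* Fix $2\Delta<\rho<\sqrt3/2$. Let each switch equal $+1$ with probability $p=\frac12+\Delta/\rho$, and $-1$ otherwise. Let $\psi_s$ equal $1+\rho s$ on $[0,\frac12]$ and $1-\rho s$ on $(\frac12,1]$. Then $G_l(\frac12)-\frac12=\Delta$, so the model is admissible.

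Let $V_v$ be the empirical CDF at $v$. Fix the switches $s_1,\dots,s_N$ of a block. At an anomalous node in that block, the number $C$ of readings in $[0,\frac12]$ is a sum of independent Bernoulli variables with means $(1+\rho s_t)/2$. The density of $V_v$ with respect to its normal law depends only on this count, and equals

$$h(k)=\frac{\mathbb P(C=k)}{2^{-N}\binom Nk}\le2^N.$$

Call the block *balanced* if exactly $\lceil N/2\rceil$ of its switches equal $+1$. This has probability at least

$$\frac{(4p(1-p))^{N/2}}{N+1}=\frac{e^{-\alpha N}}{N+1},\qquad\alpha=-\tfrac12\ln\left(1-\frac{4\Delta^2}{\rho^2}\right).$$

We show that a balanced block is hidden when $N$ is large. Up to a constant factor, $h(k)$ is $e_k(z_1,\dots,z_N)/\binom Nk$, where $e_k$ is the elementary symmetric polynomial and $z_t=(1+\rho s_t)/(1-\rho s_t)>0$. Newton's inequalities [14] state that this sequence is log-concave in $k$.

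In a balanced block, pair the slots with opposite switches. Then $C$ is a sum of $\lfloor N/2\rfloor$ i.i.d. variables on $\{0,1,2\}$ and at most one further Bernoulli variable. Its mean is within $\frac12$ of $N/2$, and its variance is $N(1-\rho^2)/4$. By the local limit theorem for lattice sums [15], each of the two probability mass functions in $h$ differs from its Gaussian approximation by $o(N^{-1/2})$, uniformly in $k$. Hence, uniformly for $k=N/2+x\sqrt N/2$ with $|x|\le1$,

$$h(k)=\frac1{\sqrt{1-\rho^2}}\exp\left(-\frac{\rho^2x^2}{2(1-\rho^2)}\right)+o(1).$$

The limit is smaller at $x=\pm1$ than at $x=0$. By log-concavity, the global maximum of $h$ lies in this range for large $N$. It therefore tends to $(1-\rho^2)^{-1/2}$, which is less than $2$.

Consequently, there is a constant $\beta<2$ for which balanced blocks are hidden whenever $N$ exceeds some constant. For these $N$, (10) applies with $K=2$. Smaller $N$ are excluded by Step 3, where a probe reveals a node's entire record. Letting $\rho\uparrow\sqrt3/2$ proves the bound. □

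*Step 5: The lower bound in Theorem 3:* First use the densities of Step 4 with $\rho=2\Delta$ and all switches equal to $+1$. For two sibling targets, the laws of the record differ only at those two leaves. Their Kullback-Leibler divergence is

$$N\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le6N\Delta^2.$$

By the Bretagnolle-Huber inequality [16], the two error probabilities sum to at least $\frac12e^{-6N\Delta^2}$. Since $\varepsilon\le1/8$, this gives

$$N^*\ge\frac{\ln(1/(4\varepsilon))}{6\Delta^2}\ge\frac{\ln(1/\varepsilon)}{18\Delta^2}.$$

Put $\ell=\ln\ln\ln M$, and let $C_0\ge1$ be a large absolute constant. If $\ell\le C_0/\Delta$, the last bound already proves the theorem. Otherwise, suppose that $N\le\ell/(6\Delta)$, so that $N\le\ell^2$. Use the model of Step 3 with $q=\frac12$, and the geometric blocks of Step 2 with $\kappa=\lceil\ell^2\rceil+3$.

For large $\ell$ there are at least $e^\ell/(3\ln\ell)$ blocks. Each has all its switches equal to zero, independently, with probability $(1-2\Delta)^N\ge e^{-3\Delta N}\ge e^{-\ell/2}$. Given such a block, Lemma 4 bounds the success probability by $2^{-\kappa}$. The overall success probability is thus at most

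$$\exp\left(-\frac{e^{\ell/2}}{3\ln\ell}\right)+2^{-\kappa},$$

which is below $1/2$ when $C_0$ is large. Hence $N^*>\ell/(6\Delta)$, and the two bounds together prove the theorem. □

## VI. Conclusion

We determined, to first order, the shortest record from which an unknown anomaly can be located under symmetric aggregation, for every probe budget that grows faster than $\ln M$. Reusing samples reduces the observation time from order $\ln M$ to between $\ln\ln M$ and $\ln\ln\ln M$, and comparing levels slot by slot saves a further factor of order $1/\Delta$ for small $\Delta$.

These are worst-case results. The hard models let different levels monitor different features of the state, and a particular aggregation rule may admit a shorter record. The constant in our $O(\ln M)$ probe bound is exponential in $\gamma^{-2}$. Reducing it, and finding the exact constant for node-wise strategies, remain open.
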